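# Occam's Razor Without Convergent Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wolpert's formulation, Occam's razor answers a new question with the guess made most often by the implementations of an architecture that fit the data, that is, with the posterior mode. The razor "applies" to a parent function if, off a random learning set, this guess beats a blind one on average. Wolpert proved that it applies when the architecture's guessing converges to the parent. Here it is shown that a suitably built architecture needs no assumption about the parent. For each finite output space and all large $N$, there is one architecture on $N$ inputs whose razor applies to *every* parent function at every learning set size from $40$ to $N-40$, with at most one exceptional size per parent. The no-free-lunch theorem shows that the exception cannot be removed. For two outputs, the best margin over chance in such a guarantee is then determined up to a constant factor in the exponent, for sizes up to $N/2$. If a fixed small fraction of the sizes may be exceptional, the best margin is of order exactly $N^{-1/2}$.

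## Introduction

The subject of this paper is how much one must assume about an unknown input–output function, the *parent*, before Occam's razor helps in guessing it. Wolpert [12] made this question precise. He identified the simplest guess with the one made most often by the implementations of an architecture that reproduce the learning set. He said that the razor *applies* if this guess is better on average than a blind guess, at questions outside the learning set. For finite output spaces he proved that it applies to large learning sets whenever a randomly chosen implementation becomes accurate. This hypothesis is called *convergent guessing*. He also suggested that the usefulness of the razor could serve to define the "regular" parents.

Some hypothesis of this kind appears to be forced by the no-free-lunch theorem, or conservation law [10, 13]. At any one learning set size, no generalizer beats a coin on average over all binary parents. However, the conservation law fixes the size and varies the parent, whereas Wolpert's conclusion fixes the parent and varies the size. Nothing requires the same parents to be the losers at different sizes.

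It is shown here that one architecture can spread its losses as thinly as possible. Throughout, there are $N$ inputs, $N$ is large, and learning sets are noise-free and uniformly chosen.

- For any finite output space there is an architecture whose razor applies to every parent at all sizes $40\le n\le N-40$ but at most one (theorems 1 and 2). Its guessing converges for no parent.
- For two outputs, any method with a set $\mathcal H$ of hypotheses can be perturbed arbitrarily little so that it has the same property. The number $40$ is then replaced by $O(\log|\mathcal H|+\log^2N)$ (theorem 3).
- For two outputs, allow each parent $r$ exceptions among the sizes $m\le n<2m$, where $40\le m\le N/4$ and $1\le r\le m/2$. The best margin over chance that can be guaranteed is $\exp(-\Theta(\log N+\log\frac mr\log\frac Nm))$ (theorem 4).
- For two outputs, allow each parent $\rho N$ exceptions among all sizes, with $0<\rho\le1/4$ fixed. The best margin is $\Theta(N^{-1/2})$ (theorem 5).

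The upper bounds on the margin hold for all generalizers, whether or not they come from an architecture.

Earlier responses to the conservation law mostly average over parents nonuniformly [6, 9], or give guarantees relative to a model [11]. Bleakley and Ramdas [2] beat chance for all pairs of distinct class distributions, but they require the test label to be a fair coin. The closest ideas to ours concern a single size. Schaffer [10] and Wolpert [13] noted that small gains on many parents can be paid for by large losses on a few. The voting puzzles of Aspnes, Beigel, Furst and Rudich [1] and the hat game of Ebert [3] show how to concentrate such losses, and we borrow that idea. To our knowledge, none of this work gives a guarantee for every individual parent across sizes. The main new difficulty is that the guesses at all sizes must be the posterior modes of one prior.

Section 1 fixes the definitions. Section 2 builds architectures whose Occam error is prescribed at all sizes at once. Section 3, together with appendix A, uses them to remove the hypothesis of convergent guessing. Section 4, together with appendix B, determines the margin.

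## 1. Occam's razor and the conservation law

This section restates the definitions of [12] for finite spaces and records two elementary facts about them.

### 1.1 Architectures and the Occam error

The input space is $X=\{1,\dots,N\}$. The output space $Y\subset\mathbb R$ is finite and has at least two elements. We rescale it so that its least and greatest elements are $-1$ and $1$, and we call its mean $\bar y$. Angle brackets denote uniform averages.

An *architecture* consists of finitely many defining sets, each of which defines a function from $X$ to $Y$. Only the fraction $P(h)$ of defining sets that define $h$ matters here. Requirement (1.1) of [12] says that $P(h)>0$ for every $h$. An architecture is therefore a positive, rational-valued prior $P$ on $Y^X$.

Let $f\in Y^X$ be the parent. A learning set is $\theta=f|_S$ with $|S|=n$, and a question is an input $q\notin S$. We write
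$$T=S\cup\{q\},\qquad k=n+1 .$$
Averaging over $(S,q)$ is the same as averaging over $k$-element sets $T$ and $q\in T$.

The *guessing distribution* is the law of $h(q)$ under $P$, given $h|_S=\theta$. With Wolpert's uniform simplicity measures, Occam's razor guesses the mode $\hat y$ of this distribution, and ties are averaged. Define the *gain* of a guess $y$, when the correct output is $y^*$, by
$$G(y,y^*)=\langle|y'-y^*|\rangle_{y'\in Y}-|y-y^*|\in[-2,2].$$
Equation (3.1) of [12] then reads $E_{\rm Occam}=-A_n(f)$, where
$$A_n(f)=\big\langle G(\hat y,f(q))\big\rangle_{|S|=n,\ q\notin S}.$$
We call $A_n(f)$ the *advantage*. Occam's razor *applies* to $f$ at size $n$ if $A_n(f)>0$. The same formula defines the advantage of any *generalizer*, meaning any rule, possibly random, that maps $(\theta,q)$ to a guess.

The quantity $E_{\rm guessing}$ is the average of $|y-f(q)|$ when $y$ is drawn from the guessing distribution. Convergent guessing asks that it become small as $n$ grows. Its *chance value* is the value it takes when every guessing distribution is uniform.

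### 1.2 The conservation law

For $y^*=\pm1$ we have $G(y,y^*)=y^*(y-\bar y)$. A guess cannot depend on $f(q)$. This gives the law of [10, 13] in the following form.

**(1.1)** For every generalizer and every $n<N$, the average of $A_n(f)$ over $f\in\{\pm1\}^X$ is zero. In particular, at each size the razor fails for some parent.

### 1.3 Potentials

Let $\varphi$ be any real function on $Y^X$, called a *potential*. Let $\varphi_T$ be its average over the outputs at all inputs outside $T$. For small $\delta>0$, the prior $P\propto1+\delta\varphi$ is positive, and its mode at $(\theta,q)$ is the $y$ that maximizes $\varphi_T(\theta,y)$.

Unique maximizers survive small perturbations, so $P$ may be taken rational. As $\delta\to0$ every guessing distribution tends to the uniform one. Hence:

**(1.2)** Given $\varphi$, there is an architecture whose razor guesses the maximizer of $\varphi_T(\theta,\cdot)$ whenever it is unique. Its $E_{\rm guessing}$ can be made arbitrarily close to the chance value, for all $f$ and $n$.

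## 2. Architectures with a prescribed Occam error

In this section $Y=\{\pm1\}$, so the gain is $\hat yf(q)$. Write $\chi_U(f)=\prod_{v\in U}f(v)$, and put
$$\lambda=\frac1{8N^4},\qquad \zeta_k=N^4\binom Nk^{-1/2}.$$
The section proves the following statement.

**(2.1)** Let $N$ be sufficiently large. For each $T\subseteq X$ let
$$g_T=\sum_{\emptyset\ne U\subseteq T}\hat g_T(U)\chi_U,\qquad \sum_U|\hat g_T(U)|\le1 .$$
Then there is a potential, all of whose maximizers are unique, such that for every $f$ and every $0\le n<N$,
$$\big|A_n(f)-\lambda\langle g_T(f)\rangle_{|T|=k}\big|\le\zeta_k .$$

The potential is random. On most sets $T$ the razor follows a parity with a random sign, which hides all terms of lower degree. On a sparse family of sets it follows a majority of high-degree parities, whose product is a chosen monomial $\chi_U$. Only that product survives averaging.

### 2.1 The construction

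Mark each subset of $X$ independently with probability $N^{-2}$. Call $T$ *isolated* if it is marked and no other marked $T'$ has $|T\triangle T'|\le2$. Every set is isolated with the same probability
$$p=N^{-2}(1-N^{-2})^{N(N+1)/2},\qquad \tfrac14N^{-2}\le p\le N^{-2}.$$

For $\emptyset\ne U\subseteq T$ put $W=T\setminus U$. Let $V=W$ if $|W|$ is odd, and $V=W\cup\{0\}$ otherwise, where $0$ is an extra index. Thus $|V|$ is odd and at most $N$. For independent fair signs $z_v$ define
$$\kappa_V=\mathbb E\Big[\prod_{v\in V}z_v\cdot\operatorname{sign}\sum_{v\in V}z_v\Big].$$
This is the top Fourier coefficient of majority [8]. It satisfies
$$|\kappa_V|=2^{1-|V|}\binom{|V|-1}{(|V|-1)/2}\ge\frac1N .$$

Independently of the marks and of one another, the sets $T$ each draw at most one subset $U$, with probabilities
$$\pi_T(U)=\frac{2\lambda\,|T|\,|\hat g_T(U)|}{p\,|U|\,|\kappa_V|}\le|\hat g_T(U)| .$$
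Each $T$ also draws independent fair signs $\eta_T$ and $\varepsilon_{T,v}$ for $v\in T\cup\{0\}$.

Call $T$ *active* if it is isolated and has drawn a subset $U$. Call it *open* if it is active and
$$\prod_{v\in V}\varepsilon_{T,v}=\operatorname{sign}\big(\kappa_V\,\hat g_T(U)\big).$$
Define
$$b_T=\eta_T\chi_T,\qquad c_T=\chi_T\cdot\Big(\tfrac12\varepsilon_{T,0}+\sum_{v\in W}\varepsilon_{T,v}f(v)\Big),$$
$$\varphi=\sum_{T\text{ not open}}M^{2|T|}\,b_T+\sum_{T\text{ active}}M^{2|T|-1}\,c_T ,$$
where $M$ is a large number.

### 2.2 The guesses

Fix $T$ with $|T|=k$, and average over the inputs outside $T$. The term $b_{T'}$ vanishes unless $T'\subseteq T$. The term $c_{T'}$ vanishes unless $T'\subseteq T$, or $T'\setminus T$ is a single element $w$ of the set $W$ belonging to $T'$. In the latter case it becomes $\varepsilon_{T',w}\chi_{T'\setminus\{w\}}$.

Distinct active sets differ in at least three elements. So exactly one of the following cases holds.

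1. Some $T'=T\cup\{w\}$ is active and has $w$ in its set $W$. This $T'$ is unique. The leading term of $\varphi_T$ is $M^{2k+1}\varepsilon_{T',w}\chi_T$.
2. $T$ is open. Every other surviving term comes from a set of size less than $k$. The leading term is $M^{2k-1}c_T$.
3. Neither of these holds. The leading term is $M^{2k}\eta_T\chi_T$.

In each case the leading term takes different values at $f(q)=1$ and $f(q)=-1$, for all $q\in T$ and all $\theta$. The random choices have finitely many outcomes. We can therefore fix $M$ so large that the leading term always decides the guess.

The gain at $(T,q)$ is $\varepsilon_{T',w}\chi_T(f)$ in case 1 and $\eta_T\chi_T(f)$ in case 3. In case 2 it is
$$\chi_T(f)\,\operatorname{sign}\Big(\tfrac12\varepsilon_{T,0}+\sum_{v\in W\setminus\{q\}}\varepsilon_{T,v}f(v)\Big).\tag{2.2}$$

### 2.3 The expected advantage

Whether case 1 holds depends only on the marks and the drawn subsets. Whether case 3 holds does not depend on $\eta_T$. Both cases therefore contribute zero to the expected gain.

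Now condition on $T$ being active with subset $U$. The indicator that $T$ is open equals
$$\tfrac12\Big(1+\operatorname{sign}(\kappa_V\hat g_T(U))\prod_{v\in V}\varepsilon_{T,v}\Big).$$
The expression (2.2) has mean zero, so only its correlation with the product of signs matters.

If $q\in W$, then (2.2) does not involve $\varepsilon_{T,q}$, and the correlation is zero. If $q\in U$, put $z_0=\varepsilon_{T,0}$ and $z_v=\varepsilon_{T,v}f(v)$. The sign in (2.2) is then the majority of the $z_v$ with $v\in V$. Also $\prod_V\varepsilon_{T,v}=\chi_W(f)\prod_Vz_v$, so the correlation is $\kappa_V\chi_U(f)$.

It follows that the expected gain at $(T,q)$ is
$$\frac p2\sum_{U\ni q}\pi_T(U)\,|\kappa_V|\,\operatorname{sign}(\hat g_T(U))\,\chi_U(f).\tag{2.3}$$
By the choice of $\pi_T$, its average over $q\in T$ is $\lambda g_T(f)$. Thus $\mathbb EA_n(f)=\lambda\langle g_T(f)\rangle_{|T|=k}$.

### 2.4 All parents at once

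We use McDiarmid's inequality [7]. If changing the $i$th of several independent variables changes a function by at most $d_i$, then the function deviates from its mean by more than $\zeta$ with probability at most $2\exp(-2\zeta^2/\sum d_i^2)$.

Treat all the random choices made for one set as a single variable. The guesses on $T$ depend only on the variables of sets $T'$ with $|T\triangle T'|\le3$. There are at most $N^3$ such sets, and gains lie in $[-2,2]$. For the function $A_n(f)$ this gives
$$\max d_i\le 4N^3\binom Nk^{-1},\qquad \sum d_i\le4N^3 .$$
A deviation larger than $\zeta_k$ therefore has probability at most $2e^{-N^2/8}$. There are only $N|Y|^N$ pairs $(f,n)$. For large $N$, some outcome has no such deviation, which proves (2.1). ∎

## 3. Why Occam's razor does not need convergent guessing

This section first explains the idea and why it is not automatic for architectures. It then treats two outputs, any finite number of outputs, and perturbations of a given method.

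### 3.1 An intuitive rationale

Let $C$ be the set of binary parents that begin with a given word of length $z$. The function $2^{-z}-1_C$ has mean zero and degree $z$, and it is positive outside $C$.

As in [1], a randomized generalizer can have an advantage proportional to any such polynomial if $z\le n+1$. To produce a monomial $\chi_U$, it guesses $\chi_{U\setminus\{q\}}$ when $q\in U\subseteq T$, and otherwise tosses a coin. If the words used at different sizes form a prefix-free code, each parent loses at most once. A randomized generalizer can do this over all sizes $0\le n<N$, by using the word $+\cdots+-$ of length $n+1$ at size $n$.

An architecture cannot choose its guesses separately at different sizes. The following statement shows that this is a real restriction.

**(3.1)** For $N\ge2$ and every binary architecture, some parent has both $A_0(f)\le0$ and $A_1(f)\le0$.

*Proof.* Let $\hat P(U)$ be the Fourier coefficients of $P$, and put $s_q=\operatorname{sign}\hat P(\{q\})$. Then $A_0=\langle s_qf(q)\rangle_q$. Given one example at $v$, the mean guess is $\operatorname{sign}(\hat P(\{q\})+\hat P(\{v,q\})f(v))$. Its average over $f(v)=\pm1$ is a nonnegative multiple of $s_q$.

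Hence $A_1$ is a nonnegative combination of the functions $s_qf(q)$, plus an even function of mean zero. The function $\operatorname{sign}A_0$ is odd and nondecreasing in each $s_qf(q)$. Therefore $\langle(1-\operatorname{sign}A_0)A_1\rangle_f\le0$. The weight $1-\operatorname{sign}A_0$ is nonnegative, has mean one, and is supported where $A_0\le0$. ∎

Statement (2.1) overcomes this restriction away from the extreme sizes.

### 3.2 Two possible outputs

We use Elias's prefix-free code [4]. Its $i$th word consists of $\lfloor\log_2i\rfloor$ zeros followed by the binary expansion of $i$, and has length $2\lfloor\log_2i\rfloor+1$. Read the two digits as the two outputs. Let $C_i$ be the set of binary parents whose first values spell the $i$th word. The sets $C_i$ are disjoint.

To each size $40\le n\le N-40$ assign an index $i(n)$ with $1\le i(n)\le n-39$. Let $z$ be the length of the word $i(n)$. For $|T|=n+1$ put
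$$g_T=\begin{cases}2^{-z}-1_{C_{i(n)}}&\text{if }T\supseteq\{1,\dots,z\},\\0&\text{otherwise.}\end{cases}$$
At all other sizes put $g_T=0$. The coefficients of each $g_T$ have absolute sum less than $1$, so (2.1) is available.

Define
$$\gamma(n,z)=\frac1{16N^4}\Big(\frac n{6N}\Big)^z .$$
For $f\notin C_{i(n)}$ we have
$$\lambda\langle g_T(f)\rangle=\lambda2^{-z}\binom kz\Big/\binom Nz\ge\lambda\Big(\frac k{2eN}\Big)^z\ge2\gamma(n,z).\tag{3.2}$$

It remains to compare this with $\zeta_k$. Put $D=\binom Nk(k/7N)^{2z}$. Since $n/6\ge k/7$,
$$\big(\gamma(n,z)/\zeta_k\big)^2\ge D/(256N^{16}).$$
The bound $z\le2\log_2(k-40)+1$ gives $k-2z\ge33$, $49^z\le49k^{12}$ and $196^z\le196N^{16}$. There are three ranges of $k$.

- If $k\le N^{1/4}$, then $D\ge(N/k)^{k-2z}49^{-z}\ge N^{21}/49$.
- If $N^{1/4}<k\le N/2$, the same first inequality gives $D\ge2^k\,196^{-z}$. This exceeds every fixed power of $N$.
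- If $k>N/2$, then $N-k\ge39$, so $D\ge\binom N{39}196^{-z}=\Omega(N^{23})$.

Thus, uniformly in $n$ and in the assignment,
$$\zeta_k=o(\gamma(n,z)).\tag{3.3}$$
For large $N$, (2.1) now gives an architecture with
$$A_n(f)\ge\gamma(n,z)\quad\text{for all }40\le n\le N-40\text{ and all }f\notin C_{i(n)}.\tag{3.4}$$
Take $i(n)=n-39$, and write
$$\gamma_n=\frac1{16N^4}\Big(\frac n{6N}\Big)^{2\log_2n+1}.$$
The disjointness of the $C_i$, together with (1.2), yields the main result.

**Theorem 1.** *Let $Y=\{\pm1\}$ and let $N$ be sufficiently large. There is an architecture such that every parent $f$ satisfies $E_{\rm Occam}\le-\gamma_n<0$ at all sizes $40\le n\le N-40$ except at most one. The architecture can be chosen so that $E_{\rm guessing}$ is arbitrarily close to its chance value for every parent and size.*

By (1.1), "at most one" cannot be replaced by "none". When $E_{\rm guessing}$ is close enough to chance, the razor also beats a randomly chosen defining set that fits the data, at the same sizes. This is the comparison raised in section 3.7 of [12].

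Theorem 1 does not contradict the partial converse in theorem 4 of [12]. That theorem assumes, among other things, that the Occam error approaches its least possible value.

### 3.3 More than two possible outputs

With more outputs, a guess near the middle of $Y$ beats a blind guess whenever the correct output is not extreme. Appendix A modifies the potential of section 2 so that its unstructured guesses collect this gain. The binary argument continues to handle the parents that take only the values $\pm1$. The outcome is as follows.

**Theorem 2.** *For every finite output space $Y$ with $|Y|\ge2$ there is a constant $\Delta>0$ such that, for all sufficiently large $N$, theorem 1 holds for all parents in $Y^X$ with $\gamma_n$ replaced by $\Delta\gamma_n$.*

### 3.4 Keeping convergent guessing

The architecture of theorem 1 learns no parent accurately. This is not essential. Let $Y=\{\pm1\}$, and let $P_0$ be a rational prior with support $\mathcal H$. For example, $P_0$ could come from a neural net with finite-precision weights.

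Let $Q$ be the random architecture used for theorem 1, and put $P=(1-\beta)P_0+\beta Q$. For small rational $\beta>0$, the razor of $P$ follows $P_0$ wherever $P_0$ strictly prefers one answer, and follows $Q$ elsewhere. The set of pairs $(\theta,q)$ decided by $P_0$ is not random. So section 2.4 applies unchanged, and only the expected advantage must be reconsidered.

By (2.3), the expected gain of $Q$ at each pair is at most $p\le1/4$ in absolute value. Fix $f$. Call $S$ *bad* if some $h\in\mathcal H$ agrees with $f$ on $S$ and disagrees with it on more than an eighth of $X\setminus S$. A function that differs from $f$ at $d$ inputs agrees with it on $S$ with probability at most $e^{-dn/N}$. Hence the fraction of bad sets is at most
$$|\mathcal H|\exp\Big(-\frac{n(N-n)}{8N}\Big).$$

Suppose $S$ is not bad. If no member of $\mathcal H$ fits $\theta$, nothing changes. Otherwise, by Markov's inequality, $P_0$ strictly prefers the correct answer for at least three quarters of the questions. The expected gain, averaged over the questions, then increases by at least $\frac34\cdot\frac34-\frac14\cdot\frac54>0$. For a bad $S$ it decreases by at most $2$.

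Let $m=12\log_2|\mathcal H|+25(\log_2N)^2$ and $m\le n\le N-m$. The total decrease is at most
$$2|\mathcal H|e^{-m/16}\le2^{\,1-2.25(\log_2N)^2}.$$
For large $N$ this is less than $\gamma_n/2$, because $\gamma_n\ge N^{-2\log_2N-5}/16$. Finally, on learning sets drawn from a parent in $\mathcal H$, the guessing distributions of $P$ tend to those of $P_0$ as $\beta\to0$. We have proved the following.

**Theorem 3.** *Let $Y=\{\pm1\}$, let $N$ be sufficiently large, and let $P_0$, $\mathcal H$ and $m$ be as above. Arbitrarily close to $P_0$ there is an architecture with two properties. For parents in $\mathcal H$, its $E_{\rm guessing}$ is arbitrarily close to that of $P_0$ at every size. For every parent, $E_{\rm Occam}\le-\gamma_n/2$ at all sizes $m\le n\le N-m$ except at most one.*

## 4. The size of the advantage

The margins obtained so far are small. This section shows that they must be, and finds their order. Throughout, $Y=\{\pm1\}$, and norms refer to a uniformly random parent.

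### 4.1 Limits that hold for all generalizers

Let $g=A_n$ for an arbitrary generalizer. Suppose that $g\ge\gamma>0$ for all but a fraction $\delta\le1/2$ of the parents. Since $g$ has mean zero,
$$\|g\|_1=2\,\mathbb E\max(g,0)\ge\gamma .$$

Given $S$ and $\theta$, the gains at the $N-n$ questions are independent, centered and bounded by $1$. Averaging over $S$ cannot increase the norm, so
$$\gamma\le\|g\|_2\le(N-n)^{-1/2}.\tag{4.1}$$

For a second bound, write $g=\langle u_T\rangle_{|T|=k}$, where $u_T$ depends only on $f|_T$ and $|u_T|\le1$. By the Cauchy–Schwarz inequality,
$$\hat g(U)^2\le\Pr(U\subseteq T)\,\langle\hat u_T(U)^2\rangle_T\le(k/N)^{|U|}\langle\hat u_T(U)^2\rangle_T .$$
Let $h$ be the part of $g$ of degree at most $j$. Parseval's identity gives
$$\|g-h\|_2\le\tau:=(k/N)^{(j+1)/2}.$$

We now use the standard hypercontractive argument for anticoncentration [8, chapter 9]. Bonami's inequality states that $\|h\|_4\le3^{j/2}\|h\|_2$. With Hölder's inequality it gives $\|h\|_2\le3^j\|h\|_1$. Since $g$ is negative with probability at most $\delta$,
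$$\|g\|_1=2\,\mathbb E\max(-g,0)\le2\sqrt\delta\,\|g\|_2\le2\sqrt\delta\;3^j\big(\|g\|_1+2\tau\big).$$
If $\delta\le1/16$, take $j=\lfloor\log_9(1/16\delta)\rfloor$. Then $2\sqrt\delta\,3^j\le1/2$, so $\|g\|_1\le2\tau$. Therefore
$$\gamma\le2\,(k/N)^{\log_{81}(1/16\delta)}.\tag{4.2}$$
For $\delta>1/16$ this inequality is trivial.

### 4.2 Few exceptional sizes

Let $m$ and $r$ be integers with $40\le m\le N/4$ and $1\le r\le m/2$. Let $\Gamma$ be the supremum of those $\gamma$ for which some architecture has $A_n(f)\ge\gamma$, for every $f$, at all but $r$ of the sizes $m\le n<2m$.

Under such a guarantee, some size in this range has at most a fraction $r/m$ of exceptional parents. So (4.1) and (4.2) apply with $\delta=r/m$ and $k\le2m$.

In the other direction, divide the range into consecutive blocks of at most $r$ sizes, all but the last of which are full. Let $i(n)$ be the number of the block containing $n$. Then $i(n)\le n-39$ and $z\le2\log_2(m/r)+3$. By (3.4), each parent is exceptional in at most one block. These observations give the next result.

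**Theorem 4.** *For $Y=\{\pm1\}$, sufficiently large $N$, $40\le m\le N/4$ and $1\le r\le m/2$,*
$$\frac1{16N^4}\Big(\frac m{6N}\Big)^{2\log_2(m/r)+3}\le\Gamma\le\min\Big\{\sqrt{\frac2N},\ 2\Big(\frac{2m}N\Big)^{\log_{81}(m/16r)}\Big\}.$$
*The upper bound holds for all generalizers. In particular, $\log(1/\Gamma)$ lies within absolute constant factors of $\log N+\log(m/r)\log(N/m)$.*

The last sentence follows from the second term of the minimum when $m/r\ge256$, and from the first term otherwise. Taking $r=1$ shows that the exponent of $\gamma_n$ in theorem 1 has the best possible order for $n<N/2$.

### 4.3 A fixed fraction of exceptional sizes

Suppose each parent is allowed $\rho N$ exceptional sizes, with $\rho\le1/4$. Then some size $n<N/2$ has at most half the parents exceptional. By (4.1), the margin is at most $\sqrt{2/N}$.

The construction of section 2 loses a power of $N$ against this bound. Appendix B gives a different construction that loses only a constant. It uses half of the inputs as a clock, from which the posterior reads the approximate size of the learning set.

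**Theorem 5.** *Let $Y=\{\pm1\}$ and $0<\rho\le1/4$. There is a constant $c>0$ such that, for all sufficiently large $N$, some architecture gives every parent $E_{\rm Occam}\le-c/\sqrt N$ at all but $\rho N$ of the sizes $0\le n<N$. No generalizer achieves this with $c>\sqrt2$.*

## 5. Conclusions

Convergent guessing is sufficient for Occam's razor to apply, but for the architectures built here it is far from necessary. Their razor applies to the constant function and to a table of coin tosses alike, at nearly every size. So the sign of the Occam error cannot, for general architectures, define which parents are regular. Any such definition must refer to the size of the advantage, and theorems 4 and 5 say how much advantage can be had with no regularity at all.

These architectures are built for the purpose, and that of theorem 1 has exponentially many random parameters. Nothing here shows that an unmodified neural net or Turing machine has the same property. The constant $40$ has not been optimized. Statement (3.1) shows that the guarantee of theorem 1 cannot cover all of $0\le n<N$, but the largest range that it can cover remains open.

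## Appendix A.

This appendix proves theorem 2 for $|Y|\ge3$.

**A law for the unstructured guesses.** Let $\nu_0$ be the probability law with mean $\bar y$ that is supported on the one or two elements of $Y$ adjacent to $\bar y$. Let $\nu$ be the mixture of the uniform law, with weight $3/4$, and $\nu_0$, with weight $1/4$. The expected gain of a guess drawn from $\nu$ is
$$h(y^*)=\tfrac14\big(\langle|y-y^*|\rangle_{y\in Y}-|\bar y-y^*|\big).$$
This is zero for $y^*=\pm1$. For all other $y^*\in Y$ it is at least some constant $h_0>0$.

All masses of $\nu$ are at most $1/2$. So $2\nu$ lies in the polytope $\{x\in[0,1]^Y:\sum x=2\}$, whose vertices are the indicators of pairs. Hence there is a random pair $y_-<y_+$ such that a fair choice between its members has law $\nu$. Put $\Delta=\mathbb E(y_+-y_-)/2>0$.

For each pair fix a function $a:Y\to\mathbb R$ with the following properties.

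- Its values sum to zero.
- It is negative for $y\le y_-$ and positive for $y>y_-$.
- Its minimum is at $y_-$ and its maximum is at $y_+$.
- Its values are distinct, and no value is $-3$ times another.

The last property is generic, because $|Y|\ge3$. Note that $\operatorname{sign}a(\pm1)=\pm1$.

**The potential.** Keep all the random choices of section 2.1. In addition, for each $T$ and each $v\in T$, independently draw a pair, with its function $a_v$, and a uniform permutation of $Y$.

For active $T$, let $\tilde a_v=a_v$ if $v\in U$. If $v\in W$, let $\tilde a_v$ be $a_v$ composed with the permutation. Put $\sigma_v=\operatorname{sign}\tilde a_v(f(v))$, and replace $b_T$ and $c_T$ by
$$b_T=\eta_T\prod_{v\in T}a_v(f(v)),\qquad c_T=\prod_{v\in T}\tilde a_v(f(v))\cdot\Big(\tfrac12\varepsilon_{T,0}+\sum_{v\in W}\varepsilon_{T,v}\sigma_v\Big).$$

The term $c_T$ is a sum of products. Every factor has mean zero, except the factor $|\tilde a_v|$ in the summand indexed by $v\in W$. So the same terms survive averaging as in section 2.2, and the same three cases arise. In case 1 the leading term is a positive multiple of $\varepsilon_{T',w}\prod_{v\in T}\tilde a_v(f(v))$, formed with the functions of $T'$.

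As a function of the answer $y$ at $q$, the leading term is a nonzero multiple of $a_q(y)$ or $\tilde a_q(y)$, except in case 2 with $q\in W$. There it is a nonzero multiple of
$$\tilde a_q(y)\big(R+\varepsilon_{T,q}\operatorname{sign}\tilde a_q(y)\big),\qquad R\in\mathbb Z+\tfrac12 .$$
Two values of this function could coincide only if $R=\pm\frac12$ and two values of $\tilde a_q$ had ratio $-3$. So the maximizer is always unique. For large $M$ it decides the guess, and section 2.4 applies unchanged.

**The expected gains.** In case 3 the guess has law $\nu$. In case 1 it has law $\nu$ or is uniform, according to whether $q$ lies in the set $U$ or the set $W$ of $T'$. In case 2 with $q\in W$ it is uniform, because of the permutation at $q$. A uniform guess has expected gain zero.

Suppose first that $f$ takes only the values $\pm1$. All the situations just listed then contribute zero. In case 2 with $q\in U$, the guess is $y_+$ or $y_-$ according to the sign
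$$\omega=\prod_{v\in T\setminus\{q\}}\sigma_v\cdot\operatorname{sign}\Big(\tfrac12\varepsilon_{T,0}+\sum_{v\in W}\varepsilon_{T,v}\sigma_v\Big).$$
The gain is
$$f(q)\Big(\frac{y_++y_-}2-\bar y\Big)+f(q)\,\omega\,\frac{y_+-y_-}2 .$$
The pair drawn at $q$ is independent of $\omega$ and of whether $T$ is open. So the first term has mean zero, and the second may be replaced by $\Delta f(q)\omega$.

For $v\in U$ we have $\sigma_v=f(v)$. The calculation of section 2.3, with $\sigma$ in place of $f$, therefore gives
$$\mathbb EA_n(f)=\Delta\lambda\langle g_T(f)\rangle .$$
Use the $g_T$ of theorem 1. By (3.2) and (3.3), $A_n(f)\ge\Delta\gamma_n$ unless $f\in C_{i(n)}$.

Suppose next that $f$ takes a value other than $\pm1$ at some input. That input is the question with probability $1/N$. Case 3 has probability at least $1-(N+1)/N^2\ge1/2$, and case 2 has probability at most $N^{-2}$. The expected gains in cases 1 and 3 are never negative. Hence
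$$\mathbb EA_n(f)\ge\frac{h_0}{2N}-\frac2{N^2}.$$
Since $\zeta_k=o(N^{-4})$ by (3.3), such a parent has $A_n(f)\ge\Delta\gamma_n$ at every size $40\le n\le N-40$. The assertion about $E_{\rm guessing}$ follows from (1.2). ∎

## Appendix B.

This appendix constructs the architecture of theorem 5. Constants may depend on $\rho$.

Split $X$ into a set $B$ of $b=\lfloor N/2\rfloor$ inputs and its complement $R$. Put
$$t=\frac nN,\qquad u=\frac1{\sqrt b}\sum_Bf,\qquad x=\frac1{\sqrt b}\sum_{S\cap B}f,\qquad s=\sum_{S\cap R}f,\qquad \ell=|S\cap R| .$$
If every question in $B\setminus S$ receives the answer $F(x)$, the gains at these questions sum to $\sqrt b\,(u-x)F(x)$.

**The Gaussian limit.** Let $\mathcal F$ be the convex set of measurable functions $F:\mathbb R\to[-1,1]$ that equal $\operatorname{sign}x$ for large $|x|$. For $0<t<1$ define
$$H_F(t,u)=\frac{\mathbb E[(u-x)F(x)]}{1+|u|},\qquad x\sim\mathcal N\big(tu,\ t(1-t)\big).$$
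This extends continuously to $u=\pm\infty$, where it has the value $1-t$.

**(B.1)** For every $t\in(0,1)$ and every nonempty bounded open interval $I$, there is a monic polynomial $K$ of odd degree such that $H_{\operatorname{sign}K}(t,\cdot)>0$ on $[-\infty,\infty]\setminus I$.

*Proof.* Suppose that no $F\in\mathcal F$ makes $H_F(t,\cdot)$ positive on this compact set. Separate these functions from the open cone of positive continuous functions. This gives a probability measure $\mu$ on the set with $\int H_F\,d\mu\le0$ for all $F\in\mathcal F$.

Let $\psi$ be the density of $\mathcal N(0,t(1-t))$. Then
$$\int H_F\,d\mu=(1-t)\mu(\{\pm\infty\})+\int F(x)w(x)\,dx,\qquad w(x)=\int_{\mathbb R}\frac{(u-x)\psi(x-tu)}{1+|u|}\,d\mu(u).$$
The function $w$ is continuous and integrable. Taking $F=\operatorname{sign}w$ on longer and longer intervals shows that $\mu(\{\pm\infty\})=0$ and $w=0$.

Define
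$$d\mu'=e^{-tu^2/(2(1-t))}\frac{d\mu}{1+|u|},\qquad \Lambda(x)=\int e^{xu/(1-t)}\,d\mu'(u).$$
The equation $w=0$ says that $(1-t)\Lambda'=x\Lambda$. So $\Lambda(x)=\Lambda(0)e^{x^2/(2(1-t))}$. By uniqueness of Laplace transforms, $\mu'$ is a positive multiple of a nondegenerate Gaussian law. This contradicts $\mu(I)=0$.

Hence some $F\in\mathcal F$ works. Suppose it equals $\operatorname{sign}x$ outside $[-C,C]$. Cut $[-C,C]$ into short intervals. On each, replace $F$ by a $\pm1$-valued step function with the same integral.

The kernels $(u-x)\psi(x-tu)/(1+|u|)$ are Lipschitz in $x\in[-C,C]$, uniformly in $u$. So $H_F$ changes uniformly little and stays positive. The new function has an odd number of sign changes $x_i$, and we take $K=\prod(x-x_i)$. ∎

**Windows.** Define the Hermite polynomials by $h_0=1$, $h_1=x$ and $h_{d+1}=xh_d-d\,t\,h_{d-1}$. A *rule* is a function
$$K(t,x)=\sum_{d\le D}\alpha_dh_d(t,x),\qquad D\text{ odd},\quad\alpha_D=1 .$$
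For any $t_0$, every monic polynomial of odd degree is $K(t_0,\cdot)$ for some rule. Write $H_K(t,u)$ for $H_F(t,u)$ with $F=\operatorname{sign}K(t,\cdot)$. The coefficients of $K(t,\cdot)$ are continuous in $t$ and its roots stay bounded. So $H_K$ is continuous on $(0,1)\times[-\infty,\infty]$.

Fix $m=\lceil4/\rho\rceil$ disjoint bounded open intervals $I_0,\dots,I_{m-1}$. A rule obtained from (B.1) at $t_0$ also works for $t$ near $t_0$. By compactness, we can cut $[\rho/8,1-\rho/8]$ into $J$ equal windows $[t_{j-1},t_j]$, with $J$ a multiple of $m$, and choose rules $K_j$ and a constant $c_0>0$ such that
$$H_{K_j}(t,u)\ge c_0\quad\text{for }t\in[t_{j-1},t_j],\ u\notin I_{j\bmod m}.\tag{B.2}$$

**The potential.** Let $e_d$ be the elementary symmetric polynomials. With $\alpha_{j,d}$ the coefficients of $K_j$, put
$$\Phi_j=\sum_d\alpha_{j,d}\;d!\,b^{-d/2}\,e_{d+1}(f|_B).$$
For $q\in B\setminus S$, average $\Phi_j$ over the inputs outside $T$. The coefficient of $f(q)$ in the result is
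$$\tilde K_j=\sum_d\alpha_{j,d}\;d!\,b^{-d/2}\,e_d(f|_{S\cap B}).$$

On $\pm1$ values we have $e_1e_d=(d+1)e_{d+1}+(|S\cap B|-d+1)e_{d-1}$. So the terms $d!\,b^{-d/2}e_d$ obey the Hermite recurrence with $t$ replaced by $(|S\cap B|-d+1)/b$. Thus $\tilde K_j$ is a monic polynomial in $x$. Its coefficients tend to those of $K_j(t,\cdot)$ as $N\to\infty$ and $|S\cap B|/b\to t$.

There are at most $N^2$ possible pairs $(|S\cap B|,x)$. By shifting $\alpha_{j,0}$ by at most $1/N$, we can arrange that $N^{-4}\le|\tilde K_j|\le N^{O(1)}$ at all of them.

Now choose a prime $L>4J$ with $L\equiv1\pmod4$. Put $\vartheta_j=2\pi j/L$ and $\beta_j=-\ln\cos\vartheta_j$, so that $\beta_j$ increases with $j$. Define
$$\Psi_j=\operatorname{Re}\prod_{v\in R}\big(1+i f(v)\tan\vartheta_j\big),\qquad \Psi_0=\operatorname{Re}\Big[e^{i\pi/8}\prod_{v\in R}(1+if(v))\Big].$$
Set $w_1=1$ and $w_{j+1}=w_j\exp(-(\beta_{j+1}-\beta_j)t_j|R|)$. The potential is
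$$\varphi=M\Psi_0+\sum_{j=1}^Jw_j\Psi_j\Phi_j .$$

**The guesses.** For $q\in R\setminus S$, the term $\Psi_0$ contributes $-M2^{\ell/2}\sin(\pi/8+\pi s/4)$ to the coefficient of $f(q)$ in $\varphi_T$. This is never zero. For large $M$ the guess is therefore
$$-\operatorname{sign}\sin(\pi/8+\pi s/4).\tag{B.3}$$

For $q\in B\setminus S$, the coefficient of $f(q)$ is
$$\sum_jw_je^{\beta_j\ell}\cos(\vartheta_js)\,\tilde K_j .$$
Since $L$ is odd, the cosines are bounded away from zero.

Call $n$ *admissible* if $t$ lies in some window $j$ at distance at least $\rho/(8J)$ from its ends. Call $S$ *typical* if $\big|\ell-t|R|\big|\le N^{2/3}$. By Hoeffding's inequality, the atypical sets form a fraction $e^{-\Omega(N^{1/3})}$.

The ratio of consecutive factors $w_je^{\beta_j\ell}$ is $\exp((\beta_{j+1}-\beta_j)(\ell-t_j|R|))$. So for admissible $n$ and typical $S$, the $j$th term exceeds all the others by a factor $e^{\Omega(N)}$. The guess at $q\in B\setminus S$ is then
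$$\operatorname{sign}\cos(\vartheta_js)\cdot\operatorname{sign}\tilde K_j .\tag{B.4}$$

**Reading the clock.** Let $n$ be admissible. We claim that, for every $f$, the sum $s$ is within $e^{-\Omega(N)}$ of uniform modulo $8$ and modulo $L$. This remains true when $S$ is required to omit a given $q\in R$.

To see this, pair $b-1$ inputs of $R$, other than $q$, with distinct inputs of $B$. All but an exponentially small fraction of the sets $S$ meet $\Omega(N)$ of these pairs exactly once. This follows from Chernoff's bound for independent sampling, since conditioning on the size costs only a polynomial factor.

Condition on everything except which member of each such pair lies in $S$. These choices are independent fair coins, and each changes $s$ by $1$ in absolute value. Every nontrivial Fourier coefficient of $s$ modulo $8$ or $L$ is therefore exponentially small, which proves the claim.

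The guess (B.3) changes sign when $s$ increases by $4$. So the questions in $R$ contribute only $e^{-\Omega(N)}$ to the advantage. Exactly $(L+1)/2$ residues $s$ modulo $L$ have $\cos(\vartheta_js)>0$. So
$$\mathbb E\operatorname{sign}\cos(\vartheta_js)=1/L+o(1).$$

**The advantage.** Uniformly over parents, admissible $n$ and typical $\ell$,
$$\mathbb E\big[(u-x)\operatorname{sign}\tilde K_j\,\big|\,\ell\big]=(1+|u|)\big(H_{K_j}(t,u)+o(1)\big).\tag{B.5}$$
By compactness, it suffices to check this along sequences on which $t$ converges and $u$ converges in $[-\infty,\infty]$. Given $\ell$, the variable $x$ has mean $u|S\cap B|/b$ and variance at most $1$.

If $u$ has a finite limit, the central limit theorem for sampling without replacement [5] shows that $x$ tends in law to $\mathcal N(tu,t(1-t))$. The variance bound gives convergence of the expectations. If $|u|\to\infty$, then $x/u\to t$ in mean square, while the roots of $\tilde K_j$ stay bounded. The left side of (B.5), divided by $1+|u|$, then tends to $1-t$. This proves (B.5).

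Given $\ell$, the sets $S\cap B$ and $S\cap R$ are independent. Combining (B.3), (B.4) and (B.5), we obtain
$$A_n(f)=\frac{\sqrt b\,(1+|u|)}{N-n}\Big(\frac{H_{K_j}(t,u)}L+o(1)\Big).$$
By (B.2), for large $N$ this is at least $c_0/(3L\sqrt N)$, unless $u\in I_{j\bmod m}$.

The inadmissible sizes number at most $\rho N/2+O(1)$. For a given parent, $u$ lies in at most one of the $m$ intervals. This excludes at most $N/m+O(1)\le\rho N/4+O(1)$ further sizes. The total is less than $\rho N$ for large $N$, and (1.2) turns $\varphi$ into the required architecture. ∎
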